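# SGD with AdaGrad Stepsizes and a Small Initial Accumulator: The Exact Convex Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad stepsizes depend on an initial accumulator $\gamma$, usually treated as a numerical safeguard. We determine the worst-case error of the method for unconstrained smooth convex optimization with bounded noise, up to absolute constants, jointly in the horizon $T$, the confidence level, and every $\gamma$ up to the noise level. As $\gamma$ decreases, the error grows from $\log T/\sqrt T$ to $T^{-1/6}$ and then nearly stops growing. It is of order $T^{-1/6}\log^{2/3}T$ when $\gamma$ is any smaller power of $T$ than $T^{-1/6}$, and it tends to zero exactly when $\log(1/\gamma)=o(T^{1/4})$. No way of averaging the iterates improves the exponent $1/6$. The upper bound also covers affine variance noise and non-smooth objectives.

## 1 Introduction

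SGD with AdaGrad stepsizes (McMahan and Streeter, 2010; Duchi et al., 2011), called AdaSGD or AdaGrad-Norm, is the iteration

$$
w_{t+1}=w_t-\frac{\eta}{G_t}\,g_t,\qquad G_t^2=\gamma^2+\sum_{s=1}^t\|g_s\|^2,
$$

where $g_t$ is a stochastic gradient at $w_t$. The parameter $\eta$ sets the scale of distances, and the method is meant to learn the scale of the gradients by itself. A user who does not know that scale will therefore take $\gamma$ very small.

Attia and Koren (2023) showed that this choice is almost free when the goal is a small gradient: their non-convex bound depends logarithmically on $1/\gamma$. Their convex bound behaves differently. For noise of magnitude $\sigma$, its leading term contains the factor $(\sigma/\gamma)^4$, which comes from a bound on the distance of the iterates to a minimizer. They also gave an example in which this distance reaches $\Omega(\eta\sigma/\gamma)$.

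The objective in that example is so flat that the optimality gap remains $O(1/\sqrt T)$. It therefore leaves the following question unanswered.

*Does a small initial accumulator slow down convex optimization, and if so, by how much?*

We show that it does, and that the loss saturates at the exponent $1/6$. Table 1 compares the result with earlier bounds.

**Table 1.** Error of the averaged iterate of unprojected AdaSGD on smooth convex problems with bounded noise. All problem parameters and $\eta$ equal one, $\gamma\le1$, and the confidence level is fixed. Only leading terms are shown. The first entry is read off from the analysis in that paper.

| | Bound | Guarantee | Error |
|---|---|---|---|
| Liu et al. (2023) | upper | expectation | $\widetilde O(\gamma^{-2}/\sqrt T)$ |
| Attia and Koren (2023) | upper | high probability | $\widetilde O(\gamma^{-4}/\sqrt T)$ |
| Ou and Wang (2026) | lower | expectation | $\Omega(\log T/\sqrt T)$ |
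| **This paper**, $\gamma\ge T^{-1/6}$ | both | high probability | $\Theta\big((\log T+\gamma^{-2})/\sqrt T\big)$ |
| **This paper**, $\gamma<T^{-1/6}$ | both | high probability | $\Theta\big(T^{-1/6}\log^{2/3}(eT^{-1/6}/\gamma)\big)$, while this is at most $1$ |

### 1.1 Our contributions

Take $\eta=1$. Let $\mathcal P$ be the class of convex $1$-smooth problems, in any dimension, with noise of norm at most $1$ and a minimizer within distance $1$ of $w_1$. For $\ell\ge1$, define

$$
\gamma_*=\frac{\ell^{2/3}}{T^{1/6}},\qquad
\Psi=\begin{cases}
\gamma_*^3/\gamma^2, & \gamma\ge\gamma_*,\\[2pt]
\gamma_*\big(1+\log(\gamma_*/\gamma)\big)^{2/3}, & \gamma<\gamma_*.
\end{cases}
\tag{1}
$$

- **The exact rate.** Let $\gamma\in(0,1]$ and $\ell=\log(2/\delta)$. The best bound on the error of the averaged iterate that holds over $\mathcal P$ with probability $1-\delta$ is
$$
\Theta\Big(\frac{\ell\log T}{\sqrt T}+\Psi\Big)
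$$
whenever this expression is at most one, and is $\Omega(1)$ otherwise (Theorem 3).

- **A general upper bound.** For every $\theta\ge\gamma$, AdaSGD satisfies essentially the guarantee it would have with initial accumulator $\theta$, plus an additive error $\eta\theta\log(\theta/\gamma)$ (Theorem 1). This holds under affine variance noise, without bounded gradients and without knowledge of the problem parameters. The case $\theta=\gamma$ improves the distance bound of Attia and Koren from $\sigma^2/\gamma^2$ to $\sigma/\gamma$, the power attained in their example.

- **A lower bound for all averaging schemes.** The lower bound for the uniform average holds in two dimensions. In $O(\log T)$ dimensions, every point in the convex hull of the iterates can have error $\Omega(\min\{\Psi,1/\log T\})$ (Theorem 2). This includes the best iterate and averages with weights chosen in hindsight.

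- **Symmetric noise.** If the noise is symmetric, the rate is $\widetilde O(1/\sqrt T)$, with only polylogarithmic dependence on $1/\gamma$ (Theorem 4).

The lower bounds are worst-case statements for a given horizon. The hard problem depends on $T$, $\gamma$ and $\delta$. Its noise distribution depends on the query point, but not on time or history. We do not optimize absolute constants.

### 1.2 Analysis overview

**The exponent $1/6$.** The following informal calculation guides the proofs. Consider an objective of slope $1/n$. An unbiased oracle with bounded noise can report the slope $-1/n$ almost always, and compensate with a value of order one that has probability of order $1/n$. With constant probability, no compensation occurs in the first $n$ steps.

If $\gamma\approx n^{-1/2}$, the accumulator stays of that order during these steps. The iterate moves a distance $\sqrt n$ uphill and reaches error $n^{-1/2}$. Now let the noise become of order one. The remaining stepsizes sum to $O(\sqrt T)$, so the gradient brings the iterate back by only $O(\sqrt T/n)$. For $n\approx T^{1/3}$ this is too little, and an error of $T^{-1/6}$ remains.

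**Distance to a sublevel set.** For small $\gamma$ the iterates can travel a distance $\sqrt T$ or more. An analysis based on the distance to a minimizer then gives nothing. We instead show that the iterates stay within distance $R$ of $\{f\le f^\star+\epsilon\}$, where $R$ is of order $1+1/\epsilon$ up to logarithms. A regret bound against this set gives error $\epsilon+R^2/\sqrt T$, which is smallest at $\epsilon\approx T^{-1/6}$.

**Controlling the bias.** Our potential is the infimal convolution of a multiple of $f$ with a smoothed norm. To bound its increments, we prove concentration with an enlarged accumulator, and return to the actual accumulator by summation by parts. This step is costly while $G_t$ is small. During that period we use the drift of the potential, which limits how long the iterates can keep moving uphill.

### 1.3 Additional related work

**Convergence of AdaSGD.** Levy et al. (2018) analyze the projected method on bounded domains. Li and Orabona (2019) point out the bias caused by including $g_t$ in the stepsize, and study a delayed variant. Ward et al. (2019) and Faw et al. (2022) treat non-convex objectives. The closest upper bounds to ours are those of Liu et al. (2023) and Attia and Koren (2023), both polynomial in $1/\gamma$. We follow the latter in combining a pathwise regret bound with a high probability bound on the trajectory.

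**Lower bounds and asymmetric noise.** Our skewed oracle develops the two-point example of Attia and Koren (2023, Appendix B). Chezhegov et al. (2025) use heavy-tailed noise to inflate the accumulator and prevent recovery. Ou and Wang (2026) use a smoothed hinge with rare large gradients to obtain constant error under finite variance. They also prove the $\Omega(\log T/\sqrt T)$ bound for bounded noise. Section 4.3 uses their construction and adds the dependence on $\delta$.

Jiang (2027) studies the role of asymmetry for non-convex problems with heavy-tailed additive noise. His estimate of the bias at a stationary point is close to the first case of our Lemma 4(a).

**Envelopes and scale-free methods.** The use of an envelope as a potential for SGD follows Davis and Drusvyatskiy (2019), who use the Moreau envelope. Orabona and Pál (2018) show that scale-free mirror descent can have linear regret against adversarial losses on unbounded domains, while scale-free follow-the-regularized-leader has regret $O(\sqrt T)$ for bounded gradients. Our hard problems have bounded gradients, so they separate the two approaches in stochastic optimization as well.

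## 2 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be convex, with minimizer $w^\star$ and minimum $f^\star$. We write $\nabla f(w)$ for a measurably chosen subgradient, and assume that

$$
\|\nabla f(w)\|^2\le M^2+2\beta\,(f(w)-f^\star)\qquad\text{for all }w. \tag{2}
$$

This covers $\beta$-smooth functions ($M=0$) and $M$-Lipschitz functions ($\beta=0$). Norms are Euclidean and logarithms are natural.

**Affine noise model.** Let $\mathbb E_{t-1}$ denote expectation given $g_1,\dots,g_{t-1}$. A quantity indexed by $t$ is *predictable* if it is determined by these gradients. We assume that, almost surely,

$$
\mathbb E_{t-1}[g_t]=\nabla f(w_t),\qquad
\|g_t-\nabla f(w_t)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(w_t)\|^2. \tag{3}
$$

**Additional notation.** Put $G_0=\gamma>0$, $d_1=\|w_1-w^\star\|$ and $\bar w_T=\frac1T\sum_{t\le T}w_t$. Let

$$
\bar\sigma^2=\sigma_0^2+(1+\sigma_1^2)M^2,\qquad
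\bar\beta=2(1+\sigma_1^2)\beta,\qquad
S_\epsilon=\{w:f(w)\le f^\star+\epsilon\}.
$$

The symbols $O,\Omega,\Theta$ hide absolute constants only.

Convexity and (2) give $\|\nabla f(w)\|\le M+2\beta\|w-w^\star\|$. Every step has length at most $\eta$, so for $t\le T$,

$$
\|g_t\|\le\bar g:=\sigma_0+(1+\sigma_1)\big(M+2\beta(d_1+\eta T)\big).
$$

Given $\delta\in(0,1/2]$, set

$$
\ell=\log(2/\delta),\qquad \Lambda=\ell+\log\big(1+T\bar g^2/\gamma^2\big).
$$

We use two standard consequences of the identity $\|g_t\|^2=G_t^2-G_{t-1}^2$. For $t\le T$,

$$
\frac{\|g_t\|^2}{G_t}\le2(G_t-G_{t-1}),\qquad
\sum_{s\le t}\frac{\|g_s\|^2}{G_s^2}\le2\log\frac{G_t}{\gamma}\le\Lambda. \tag{4}
$$

## 3 Convergence analysis for an arbitrary initial accumulator

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Assume (2) and (3), fix $\delta\in(0,1/2]$ and $\theta\ge\gamma$, and put*

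$$
\epsilon=\eta\theta\log\frac\theta\gamma,\qquad
B=\sqrt{\ell\Lambda}+\sigma_1\Lambda+\frac{\sigma_0\ell}{\theta},\qquad
R=C(d_1+\eta B).
$$

*Then, with probability at least $1-\delta$:*

*(i)* $\displaystyle f(\bar w_T)-f^\star=O\left(\epsilon+\frac{R^2}{\eta}\,\frac{\bar\sigma}{\sqrt T}+\Big(\frac{\gamma d_1^2}{\eta}+\frac{\bar\beta R^4}{\eta^2}\Big)\frac1T\right)$;

*(ii) $\operatorname{dist}(w_t,S_\epsilon)\le R$ for all $t\le T+1$. If $\theta=\gamma$, then also $\|w_t-w^\star\|\le R$.*

The parameter $\theta$ appears only in the analysis, so it can be optimized. For a smooth objective, the choice $\theta=\max\{\gamma,\sigma_0T^{-1/6}\}$ gives the rate $\widetilde O(T^{-1/6})$, with polylogarithmic dependence on $1/\gamma$. If in addition $\sigma_0=0$, the rate is $\widetilde O(1/T)$ for every $\sigma_1$, again with no power of $1/\gamma$.

### 3.1 Proof of Theorem 1

Let $\Pi_t$ be the projection of $w_t$ onto the closed convex set $S_\epsilon$, and let $r_t=\|w_t-\Pi_t\|$. The proof uses two lemmas, which are proved afterwards. The first is a regret bound against the moving comparator $\Pi_t$.

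**Lemma 1.** *If $r_t\le R$ for all $t\le T$, then*

$$
\sum_{t\le T}g_t\cdot(w_t-\Pi_t)\le\frac{\gamma d_1^2}{2\eta}+\Big(\frac{R^2}{2\eta}+\eta\Big)\sqrt{\sum_{t\le T}\|g_t\|^2}.
$$

**Lemma 2.** *Part (ii) of Theorem 1 holds with probability at least $1-\delta/2$.*

*Proof of Theorem 1.* If $\bar\sigma=\bar\beta=0$, then $f$ is constant and the iterates do not move, so assume otherwise. Write

$$
A=\sum_{t\le T}(f(w_t)-f^\star),\qquad V=\bar\sigma^2T+\bar\beta A,\qquad\Gamma=R^2/\eta.
$$

Since $R\ge\eta\sqrt\ell$, we have $\Gamma\ge R\sqrt\ell\ge\eta$. By (2) and (3),

$$
\sum_{t\le T}\|g_t\|^2\le2V,\qquad
\sum_{t\le T}\big(\sigma_0^2+\sigma_1^2\|\nabla f(w_t)\|^2\big)\le V.
$$

The variables $Z_t=(\nabla f(w_t)-g_t)\cdot(w_t-\Pi_t)\,\mathbf 1\{r_t\le R\}$ are martingale differences. Their squares have the predictable bounds $R^2(\sigma_0^2+\sigma_1^2\|\nabla f(w_t)\|^2)$. Hoeffding's lemma and Markov's inequality show that, for fixed $\alpha>0$, with probability at least $1-\delta/2$,

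$$
\sum_{t\le T}Z_t\le\frac{\alpha R^2V}2+\frac\ell\alpha.
$$

For $1/\alpha=R\bar\sigma\sqrt{T/\ell}+2\bar\beta R^2$, the right side is at most $\frac32\Gamma\bar\sigma\sqrt T+\frac14A+2\bar\beta\Gamma^2$.

Intersect this event with the event of Lemma 2. Convexity gives $f(w_t)-f^\star-\epsilon\le\nabla f(w_t)\cdot(w_t-\Pi_t)$. Summing and applying Lemma 1,

$$
A\le T\epsilon+\frac{\gamma d_1^2}{2\eta}+\frac32\Gamma\sqrt{2V}+\frac32\Gamma\bar\sigma\sqrt T+\frac A4+2\bar\beta\Gamma^2.
$$

Moreover, $\frac32\Gamma\sqrt{2V}\le\frac32\Gamma\bar\sigma\sqrt{2T}+\frac14A+\frac92\bar\beta\Gamma^2$. Rearranging and using $f(\bar w_T)-f^\star\le A/T$ proves (i). ∎

### 3.2 Proof of Lemma 1

Expanding the inequality $r_{t+1}^2\le\|w_{t+1}-\Pi_t\|^2$ gives

$$
g_t\cdot(w_t-\Pi_t)\le\frac{G_t}{2\eta}(r_t^2-r_{t+1}^2)+\frac{\eta\|g_t\|^2}{2G_t}.
$$

Since $r_1\le d_1$ and $G_t$ is nondecreasing, the first terms sum to at most $(\gamma d_1^2+R^2(G_T-\gamma))/(2\eta)$. By (4), the second terms sum to at most $\eta(G_T-\gamma)$. Finally, $G_T-\gamma\le(\sum_t\|g_t\|^2)^{1/2}$. ∎

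### 3.3 Proof of Lemma 2

The main estimate bounds the total movement of AdaSGD along predictable uphill directions.

**Lemma 3.** *Let $a\ge0$, with $a>0$ if $\theta>\gamma$. Let $v_t$ be predictable vectors with $\|v_t\|\le1$ and $v_t\cdot\nabla f(w_t)\ge a\|v_t\|^2$. With probability at least $1-\delta/2$, for all $t\le T$,*

$$
-\sum_{s\le t}\frac{v_s\cdot g_s}{G_s}\le O\left(B+\sqrt{\frac{B\theta\log(\theta/\gamma)}{a}}\right),
$$

*where the square root is read as zero when $\theta=\gamma$.*

*Proof of Lemma 2.* Let $\rho=\eta\sqrt\Lambda$ and $\varphi(z)=\sqrt{\rho^2+\|z\|^2}$. The function $\varphi$ is strictly convex, coercive and $(1/\rho)$-smooth.

If $\theta>\gamma$, put $a=\epsilon/R$ and

$$
\Phi_t=\min_u\Big\{\frac{f(u)-f^\star}{a}+\varphi(w_t-u)\Big\},
$$

and let $u_t$ be the unique minimizer. If $\theta=\gamma$, put $a=0$, $u_t=w^\star$ and $\Phi_t=\varphi(w_t-w^\star)$. In both cases let

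$$
v_t=\nabla\varphi(w_t-u_t)=\frac{w_t-u_t}{\varphi(w_t-u_t)}.
$$

Then $v_t$ is predictable, $\|v_t\|\le1$, and $av_t\in\partial f(u_t)$ by optimality of $u_t$. Monotonicity of $\partial f$ gives $(\nabla f(w_t)-av_t)\cdot(w_t-u_t)\ge0$. Hence $v_t\cdot\nabla f(w_t)\ge a\|v_t\|^2$, and Lemma 3 applies.

Using $u_t$ as a candidate at time $t+1$, smoothness of $\varphi$ yields

$$
\Phi_{t+1}\le\Phi_t-\eta\,\frac{v_t\cdot g_t}{G_t}+\frac{\eta^2\|g_t\|^2}{2\rho G_t^2}.
$$

Also $\Phi_1\le d_1+\rho$. By (4), on the event of Lemma 3 we have, for all $t\le T+1$,

$$
\Phi_t\le d_1+\tfrac32\eta\sqrt\Lambda+O\big(\eta B+\sqrt{\eta BR}\big)=O\big(R/\sqrt C\big).
$$

This is at most $R$ when $C$ is large enough. It follows that $\|w_t-u_t\|\le R$ and $f(u_t)-f^\star\le aR=\epsilon$. ∎

### 3.4 Proof of Lemma 3

We need the following bound for a single normalized step.

**Lemma 4.** *Let $h>0$ and $\kappa\ge0$. Let $g=\mu+\xi$, where $\mu$ is fixed, $\mathbb E\xi=0$ and $\|\xi\|\le\kappa\max\{h,\|\mu\|\}$. Fix $v$ and $b$ with $\|v\|\le1$ and $0\le b\le\min\{h,v\cdot\mu\}$. Put $H=\sqrt{h^2+\|g\|^2}$ and $q=\|g\|^2/H^2$.*

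*(a) We have $\mathbb E[(v\cdot g-b)/H]\ge-30\kappa\,\mathbb Eq$.*

*(b) Suppose that $\lambda>0$ and $K=60\kappa+6\lambda$ satisfy $\lambda K\le1/6$. Then $Y=(v\cdot g-b/2)/H+Kq$ satisfies $\mathbb Ee^{-\lambda Y}\le1$.*

*Proof of Lemma 3.* Define

$$
\frac1\lambda=10^3(1+\sigma_1)+\sqrt{\Lambda/\ell},\qquad \nu=10^3\lambda\sigma_0,\qquad N=\frac\ell\lambda.
$$

Since $\Lambda\ge\ell\ge1$,

$$
N+(\lambda+\sigma_1)\Lambda=O\big(\sqrt{\ell\Lambda}+\sigma_1\Lambda\big),\qquad N\nu=10^3\sigma_0\ell. \tag{5}
$$

If $\theta>\max\{\gamma,\nu\}$, we may replace $\theta$ by $\max\{\gamma,\nu\}$. This decreases $\theta\log(\theta/\gamma)$, and by (5) it increases $B$ by at most a constant factor. We therefore assume that either $\theta=\gamma$ or $\gamma<\theta\le\nu$.

*Step 1: concentration with an enlarged accumulator.* Let

$$
H_t=\sqrt{\nu^2+G_t^2},\qquad q_t=\frac{\|g_t\|^2}{H_t^2},\qquad b_t=\min\{a\|v_t\|^2,\nu\},
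$$

and let $\kappa_t=\sigma_0/H_{t-1}+\sigma_1$ and $K_t=60\kappa_t+6\lambda$. We have $\lambda\kappa_t\le2\cdot10^{-3}$ and $\lambda\le10^{-3}$, so $\lambda K_t\le1/6$.

By (3), Lemma 4(b) applies conditionally at each step, with $h=H_{t-1}$. The running product of the resulting factors $e^{-\lambda Y_t}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}=1-\delta/2$, for all $t$,

$$
P_t:=-\sum_{s\le t}\Big(\frac{v_s\cdot g_s}{H_s}+K_sq_s\Big)\le N-\sum_{s\le t}\frac{b_s}{2H_s}. \tag{6}
$$

The rest of the proof is deterministic on this event. The weights $W_s=H_s/G_s=\sqrt{1+\nu^2/G_s^2}$ are nonincreasing, and

$$
-\frac{v_s\cdot g_s}{G_s}=W_s(P_s-P_{s-1})+W_sK_sq_s. \tag{7}
$$

*Step 2: the correction terms.* We have $W_sq_s=\|g_s\|^2/(G_sH_s)\le\|g_s\|^2/G_s^2$. Also, (4) and $H_s\ge(\nu+G_s)/\sqrt2$ give

$$
\frac{W_sq_s}{H_{s-1}}\le\frac{2(G_s-G_{s-1})}{H_sH_{s-1}}\le\frac4{\nu+G_{s-1}}-\frac4{\nu+G_s}.
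$$

Therefore the nonnegative terms $W_sK_sq_s$ satisfy

$$
\sum_{s\le T}W_sK_sq_s\le(60\sigma_1+6\lambda)\Lambda+\frac{240\sigma_0}{\nu+\gamma}\le(60\sigma_1+6\lambda)\Lambda+N=O(B). \tag{8}
$$

*Step 3: the late steps.* Fix $t\le T$. Let $\tau$ be the last $s\in\{1,\dots,t\}$ with $G_s<\theta$ and $P_s\ge0$, and let $\tau=0$ if there is none. In both cases $P_\tau\ge0$. By (6) and the choice of $\tau$,

$$
P_s-P_\tau\le N\,\mathbf 1\{G_s\ge\theta\}\qquad\text{for }\tau<s\le t.
$$

Sum by parts, with $W_{t+1}$ replaced by zero. The indices with $G_s\ge\theta$ form a final segment, on which $W_s\le1+\nu/\theta$. Hence

$$
\sum_{s=\tau+1}^tW_s(P_s-P_{s-1})=\sum_{s=\tau+1}^t(P_s-P_\tau)(W_s-W_{s+1})\le N\Big(1+\frac\nu\theta\Big)=O(B).
$$

Together with (7) and (8), this shows that the steps after $\tau$ contribute at most $O(B)$.

*Step 4: the early steps.* Suppose that $\tau\ge1$. Then $\gamma\le G_\tau<\theta$, so $a>0$ and $\theta\le\nu$. Thus $H_s\le\sqrt2\,\nu$ for $s\le\tau$. Since $P_\tau\ge0$, inequality (6) gives $\sum_{s\le\tau}b_s\le3\nu N$.

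For either value of the minimum defining $b_s$,

$$
\frac{|v_s\cdot g_s|}{G_s}\le\sqrt{\frac{b_s}{a}}\,\frac{\|g_s\|}{G_s}+\frac{b_s}{\nu}.
$$

The Cauchy–Schwarz inequality and (4) now yield

$$
\sum_{s\le\tau}\frac{|v_s\cdot g_s|}{G_s}\le\sqrt{\frac{6\nu N\log(\theta/\gamma)}{a}}+3N.
$$

Since $\nu N=10^3\sigma_0\ell\le10^3B\theta$, the lemma follows. ∎

### 3.5 Proof of Lemma 4

(a) Since $b\le v\cdot\mu$, the left side is at least $\mathbb E[v\cdot\xi/H]$. We will use

$$
0\le\frac1h-\frac1H=\frac{\|g\|^2}{hH(H+h)}\le\frac qh. \tag{9}
$$

If $\|\mu\|\le h$, then $\|\xi\|\le\kappa h$, and so

$$
\mathbb E\Big[\frac{v\cdot\xi}{H}\Big]=\mathbb E\Big[(v\cdot\xi)\Big(\frac1H-\frac1h\Big)\Big]\ge-\kappa\,\mathbb Eq.
$$

Now suppose that $\|\mu\|>h$. On the event $\mathcal A=\{\|g\|\ge\|\mu\|/2\}$ we have $q\ge1/5$. If $\kappa\le1/2$, then $\mathcal A$ always holds, and $|v\cdot\xi|/H\le2\kappa\le10\kappa q$.

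If $\kappa>1/2$, we use $\|g\|\le(1+\kappa)\|\mu\|$ to get

$$
\|\mu\|\le\mathbb E\|g\|\le\tfrac12\|\mu\|+\Pr(\mathcal A)\big(\kappa+\tfrac12\big)\|\mu\|.
$$

Thus $\Pr(\mathcal A)\ge1/(4\kappa)$ and $30\kappa\,\mathbb Eq\ge3/2$. This suffices, because $(v\cdot g-b)/H\ge-(\|g\|+h)/H\ge-\sqrt2$.

(b) The assumption implies $\lambda\le1/6$, so $\lambda Y\ge-1$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$, it is enough to show that $\lambda\,\mathbb EY^2\le\mathbb EY$.

From $q\le1$ and $b\le H$ we get $Y^2\le3q+3b/(4H)+3K^2q$. Hence

$$
\lambda\,\mathbb EY^2\le\Big(3\lambda+\frac K2\Big)\mathbb Eq+\mathbb E\frac{b}{2H}=(K-30\kappa)\,\mathbb Eq+\mathbb E\frac b{2H}\le\mathbb EY,
$$

where the last inequality is part (a). ∎

## 4 Lower bounds

In this section $\eta=1$, and $\ell\ge1$ is a free parameter. The quantities $\gamma_*$ and $\Psi$ are given by (1).

**Theorem 2.** *There are absolute constants $c>0$, $C_0\ge1$ and $T_0$ such that the following holds for all $T\ge T_0$, $\gamma\in(0,1]$ and $\ell\ge1$.*

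*(i) There is a problem in $\mathcal P$, of dimension at most two and with $w_1=w^\star$, on which with probability at least $e^{-C_0\ell}$,*

$$
f(\bar w_T)-f^\star\ge c\min\Big\{1,\ \frac{\ell\log T}{\sqrt T}+\Psi\Big\}.
$$

*(ii) There is a problem in $\mathcal P$, of dimension $O(\log T)$, on which with probability at least $e^{-C_0\ell}$,*

$$
\min_{w\in\operatorname{conv}\{w_1,\dots,w_{T+1}\}}f(w)-f^\star\ge c\min\Big\{\frac1{\log T},\ \Psi\Big\}.
$$

### 4.1 Proof of Theorem 2

All our objectives are built from the smoothed hinge

$$
\chi(x)=\begin{cases}0,&x\le0,\\ x^2,&0\le x\le1/2,\\ x-1/4,&x\ge1/2.\end{cases}
$$

It is convex and $2$-smooth, with $0\le\chi'\le1$ and $\chi(x)\ge x-1/4$.

We again state two lemmas first. One shows that an oracle can lead AdaSGD along a prescribed path and then make its stepsizes small. The other supplies the logarithmic term.

**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R$ be smooth, with $\|\nabla f\|\le1/4$. Let $p,L>0$ and $\theta\le1$ satisfy $\gamma e^L\le3\theta$. Let $z_1,\dots,z_{n+1}$ be distinct points such that $p_t=\|z_{t+1}-z_t\|\in[p/2,1/4]$ and $\sum_tp_t^2\le L$.*

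*Regard $f$ as a function of $w=(x,y)\in\mathbb R^d\times\mathbb R$ that ignores $y$, and start at $w_1=(z_1,0)$. There is an unbiased oracle with noise of norm at most one such that, with probability at least*

$$
\exp\Big(-\frac{12\theta}p-\sum_{t\le n}\|\nabla f(z_t)\|\Big),
$$

*we have $x_t=z_t$ for $t\le n+1$, and*

$$
x_{t+1}=x_t-\frac{\nabla f(x_t)}{G_t},\qquad G_t\ge\frac{\sqrt{t-n}}2\qquad\text{for all }t>n.
$$

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. If $T\ge T_0$, $\gamma\le1$ and $1\le\ell\le c_0\log T$, then on some one-dimensional problem in $\mathcal P$ with $w_1=w^\star$, we have $f(\bar w_T)-f^\star=\Omega(\ell\log T/\sqrt T)$ with probability at least $100^{-\ell}$.*

*Proof of Theorem 2.* At $\ell=T^{1/4}$ we already have $\Psi\ge1$, so the claims for larger $\ell$ follow from that case. Assume that $\ell\le T^{1/4}$, or equivalently that $\gamma_*\le1$.

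If $\gamma\ge\gamma_*$, set $L=1$ and $\theta=\gamma$. Otherwise set

$$
L=\min\big\{1+\log(\gamma_*/\gamma),\ \gamma_*^{-3/2}\big\},\qquad\theta=\gamma_*L^{2/3}.
$$

In both cases $L\ge1$, $\theta\le1$ and $\gamma e^L\le3\theta$. Put $D=\ell L/\theta\ge1$ and $p=\theta/(9\ell)\le1/9$. Direct substitution gives

$$
Dp=\frac L9,\qquad\frac{12\theta}p=108\,\ell,\qquad\frac{D^2}{\sqrt T}=\min\{1,\Psi\}\le\theta. \tag{10}
$$

*Part (i).* Let $\epsilon=D^2/(16\sqrt T)$ and $f(x)=(\epsilon/D)\chi(x)$ on $\mathbb R$. Go from $0$ to $D$ in $n=\lceil D/p\rceil$ equal steps. Their length lies in $[p/2,p]$, and $\sum_tp_t^2\le Dp\le L$. By (10),

$$
\sum_{t\le n}|f'(z_t)|\le\frac{2\epsilon}p\le2\ell,\qquad
n\le\frac{2D}p=\frac{18D^2}{L}\le18\sqrt T\le\frac T4.
$$

Thus the event of Lemma 5 has probability at least $e^{-110\ell}$.

On this event, the stepsizes after time $n$ and up to time $T$ sum to at most $4\sqrt T$. Hence $x_t$ moves back from $D$ by at most $4\sqrt T\epsilon/D=D/4$. All of $x_1,\dots,x_T$ are nonnegative, and at least three quarters of them are at least $3D/4$. Therefore

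$$
f(\bar w_T)-f^\star\ge\frac\epsilon D\Big(\frac{9D}{16}-\frac14\Big)\ge\frac\epsilon4=\frac{\min\{1,\Psi\}}{64}.
$$

If $\ell>c_0\log T$, then $\ell\log T/\sqrt T\le\gamma_*^3/c_0\le\min\{1,\Psi\}/c_0$, and (i) follows. Otherwise, take whichever of this problem and the problem of Lemma 6 gives the larger bound.

*Part (ii).* We lead the iterates into flatter and flatter directions without letting the objective become small. Let $m\ge1$ be the least integer with $4^m\ge D$. Then $4^m\le4D$, and $m\le\log T$ because $D\le T^{1/4}$.

On $\mathbb R^{m+1}$, with standard basis $e_0,\dots,e_m$, define

$$
f(x)=\epsilon\sum_{k=0}^m4^{-k}\chi(x^{(k)}),\qquad
J(x)=\sum_{k=0}^m4^{-k}x^{(k)},\qquad
\epsilon=\frac1{16}\min\Big\{\frac{D^2}{\sqrt T},\frac1{\log T}\Big\}.
$$

The function $f$ is convex and $1$-smooth, has $\|\nabla f\|\le1/4$, and attains its minimum $0$ at the origin. It also satisfies $f\ge\epsilon(J-1/3)$.

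Follow the polygonal path through $e_0,4e_1,\dots,4^me_m$. It starts at distance one from the origin, and $J=1$ along it. For $1\le k\le m$, the $k$th segment has length between $4^k$ and $1.04\cdot4^k$.

Put $\pi_k=\min\{1/4,\,2^{m-k}p\}$, and cut the $k$th segment into the least number of equal steps of length at most $\pi_k$. These steps have length at least $\pi_k/2\ge p/2$, and there are at most $2.1\cdot4^k/\pi_k$ of them. Moreover,

$$
\sum_tp_t^2\le1.04\sum_{k=1}^m4^k2^{m-k}p\le2.08\cdot4^mp\le L.
$$

On the $k$th segment only two coordinates are nonzero, so $\|\nabla f\|\le5\epsilon\,4^{-k}$ there. Since $\epsilon m\le1$ and $\epsilon\le\theta$,

$$
\sum_t\|\nabla f(z_t)\|\le11\epsilon\sum_{k=1}^m\frac1{\pi_k}\le11\epsilon\Big(4m+\frac2p\Big)=O(\ell).
$$

The event of Lemma 5 therefore has probability $e^{-O(\ell)}$.

After the path ends, the only coordinate of $x_t$ that changes is $x_t^{(m)}$. Up to time $T+1$ it decreases by at most $4\sqrt T\epsilon\,4^{-m}\le4^m/4$. Hence $J\ge3/4$ at all of $w_1,\dots,w_{T+1}$. Since $J$ is linear, the same holds on their convex hull, where consequently $f\ge5\epsilon/12$. ∎

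**Remark.** The $T^{-1/6}$ error can occur with probability close to one. For any $\gamma\le T^{-1/6}$, run the construction of part (i) with $\theta=T^{-1/6}$, $L=1$ and $\ell=10^{-5}$. For large $T$ we still have $D\ge1$, $p\le1/9$ and $D^2/\sqrt T\le\theta$, so the same calculation applies. The error is then $\Omega(T^{-1/6})$ with probability at least $e^{-110\ell}>0.99$.

### 4.2 Proof of Lemma 5

Define

$$
\hat G_0=\gamma,\qquad\hat G_t=\frac{\hat G_{t-1}}{\sqrt{1-p_t^2}},\qquad\hat g_t=\hat G_t(z_t-z_{t+1}).
$$

Then $\hat G_t^2=\hat G_{t-1}^2+\|\hat g_t\|^2$, so AdaSGD follows the path if it receives the gradients $(\hat g_t,0)$.

We have $\hat G_n\le\gamma\exp(\sum_tp_t^2)\le3\theta$, and hence $\|\hat g_t\|\le3/4$. Also $\hat G_t-\hat G_{t-1}\ge p_t^2\hat G_t/2\ge p\|\hat g_t\|/4$, which gives $\sum_t\|\hat g_t\|\le12\theta/p$.

Let $\hat\xi_t=(\hat g_t-\nabla f(z_t),0)$, a vector of norm at most one. At the point $(z_t,0)$, for $t\le n$, let the noise equal $\hat\xi_t$ with probability $1/(1+\|\hat\xi_t\|)$, and $-\hat\xi_t/\|\hat\xi_t\|$ otherwise. This noise has mean zero. The path is followed with probability at least

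$$
\prod_{t\le n}\frac1{1+\|\hat\xi_t\|}\ge\exp\Big(-\sum_{t\le n}\|\hat g_t\|-\sum_{t\le n}\|\nabla f(z_t)\|\Big),
$$

which is at least the stated bound.

At every other point, including $(z_{n+1},0)$, let the noise be $(0,\zeta)$, with $\zeta$ uniform on $[-1,-\frac12]\cup[\frac12,1]$. After a query at such a point, the new $y$-coordinate is a strictly monotone function of $\zeta$, so it is almost surely nonzero. Thus the iterates almost surely never return to the path. Each later step adds at least $1/4$ to $G_t^2$ and has no noise in $x$. ∎

### 4.3 Proof of Lemma 6

We use the oracle of Ou and Wang (2026, Theorem 3.10). Put

$$
k=\lceil\ell\rceil,\qquad\varsigma^2=\frac{\log T}{16k},\qquad\alpha=\frac{k\varsigma}{8\sqrt T}.
$$

Then $\varsigma^2\ge1/(32c_0)\ge1$ for small $c_0$, and $\alpha\le1/4$ for large $T$.

Let $f=\alpha\chi$ and $w_1=0$. At $w$, the oracle returns $\frac12$ with probability $\frac12+f'(w)$, and $-\frac12$ otherwise. It is unbiased, with noise at most $3/4$. The accumulator is deterministic, and

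$$
\bar w_T=\sum_{t\le T}c_t\,(-2g_t),\qquad c_t=\frac{1-t/T}{\sqrt{4\gamma^2+t}}.
$$

Since $f'\le\alpha$, we can couple the run with independent signs $X_t$ of mean $-2\alpha$ so that $-2g_t\ge X_t$ for all $t$. As $\sum_tc_t\le2\sqrt T$,

$$
\bar w_T\ge\sum_{t\le T}c_t(X_t+2\alpha)-\frac{k\varsigma}2.
$$

The summands are independent, centered and bounded by $3/2$, and each has variance at most one. For large $T$, their total variance is at least

$$
\frac3{16}\sum_{t\le T/2}\frac1{t+4}\ge\frac{\log T}8=2k\varsigma^2.
$$

We can therefore split them greedily into $k$ blocks, each of variance at least $\varsigma^2$.

By the Berry–Esseen theorem, the distribution function of each standardized block sum is within $O(1/\varsigma)$ of the standard normal one. If $c_0$ is small enough, each block sum is thus at least $\varsigma$ with probability at least $1/10$. All $k$ blocks satisfy this with probability at least $10^{-k}\ge100^{-\ell}$. On that event $\bar w_T\ge k\varsigma/2\ge1/2$, and

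$$
f(\bar w_T)\ge\frac{\alpha k\varsigma}4=\frac{k\log T}{512\sqrt T}.\qquad∎
$$

## 5 The exact worst-case rate

Keep $\eta=1$. Let $\mathcal E(T,\gamma,\delta)$ be the infimum of all $x$ such that $\Pr(f(\bar w_T)-f^\star\le x)\ge1-\delta$ on every problem in $\mathcal P$.

**Theorem 3.** *There are absolute constants $T_0$ and $\delta_0>0$ such that, for all $T\ge T_0$, $\delta\in(0,\delta_0]$ and $\gamma\in(0,1]$, with $\ell=\log(2/\delta)$,*

$$
\min\{1,\mathcal E(T,\gamma,\delta)\}=\Theta\left(\min\Big\{1,\ \frac{\ell\log T}{\sqrt T}+\Psi\Big\}\right).
$$

By rescaling, the theorem also applies to general $\eta$ and noise level $\sigma$, over problems with $d_1\le\eta$ and $\beta\le\sigma/\eta$. One replaces $\gamma$ by $\gamma/\sigma$ and measures the error in units of $\eta\sigma$. For fixed $\delta$, the worst-case error tends to zero if and only if $\log(\sigma/\gamma)=o(T^{1/4})$.

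*Proof.* For the lower bound, apply Theorem 2(i) with $\ell/(2C_0)$ in place of $\ell$. This number is at least one if $\delta_0$ is small, and the resulting event has probability at least $\sqrt{\delta/2}>\delta$. By (1), $\Psi/\ell^2$ is nonincreasing in $\ell$, so the substitution loses only a constant factor.

For the upper bound, we may assume that $U:=\ell\log T/\sqrt T+\Psi\le1$. On $\mathcal P$ we have $\Lambda=O(\ell+\log T+\log(1/\gamma))$. Theorem 1 gives, for every $\theta\ge\gamma$,

$$
\mathcal E=O\Big(\theta\log\frac\theta\gamma+Q+Q^2\Big),\qquad
Q=\frac{\ell\log T+\ell\log(1/\gamma)+\ell^2+\ell^2/\theta^2}{\sqrt T}.
$$

If $\gamma\ge\gamma_*$, take $\theta=\gamma$. Then $\log(1/\gamma)\le\log T$ and $\ell^2\le\ell^2/\gamma^2$, so $Q=O(U)$.

If $\gamma<\gamma_*$, let $L=1+\log(\gamma_*/\gamma)$ and take $\theta=\gamma_*L^{-1/3}\ge\gamma$. Then $\log(1/\gamma)\le L+\log T$, and

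$$
\theta\log\frac\theta\gamma\le\Psi,\qquad
\frac{\ell^2}{\theta^2\sqrt T}=\Psi,\qquad
\frac{\ell^2+\ell L}{\sqrt T}\le\frac{2\ell^2L^2}{\sqrt T}=2\Psi^3\le2\Psi.
$$

Again $Q=O(U)$. In both cases $\mathcal E=O(U)$. ∎

## A Convergence with symmetric noise

The skewness of the oracle in Lemma 5 is necessary for a polynomial loss.

**Theorem 4.** *Assume (2) and (3), and suppose that $g_t-\nabla f(w_t)$ is symmetrically distributed given the past. Then the conclusions of Theorem 1 for $\theta=\gamma$ hold with $\epsilon=0$ and $R=C(d_1+\eta\Lambda)$, for an absolute constant $C$.*

*Proof.* Use the notation of Lemma 4, with $b=0$, $v\cdot\mu\ge0$ and $\xi$ symmetric. Let $g_\pm=\mu\pm\xi$, and define $H_\pm$ and $q_\pm$ accordingly.

If both $\|g_\pm\|\le h$, then (9) gives

$$
\frac{v\cdot g_+}{H_+}+\frac{v\cdot g_-}{H_-}\ge\frac{2\,v\cdot\mu}h-(q_++q_-)\ge-(q_++q_-).
$$

Otherwise $q_++q_-\ge1/2$, and the left side is at least $-2\ge-4(q_++q_-)$. By symmetry, $\mathbb E[v\cdot g/H]\ge-4\,\mathbb Eq$.

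Thus the conclusion of Lemma 4(a) holds with $\kappa=1$, whatever the size of $\xi$. The proof of Lemma 4(b) uses the noise bound only through that conclusion, so (b) holds with $\kappa=1$ and $\lambda=10^{-3}$.

Apply (b) with $h=G_{t-1}$ and $v_t=\nabla\varphi(w_t-w^\star)$. Ville's inequality shows that, with probability at least $1-\delta/2$, for all $t\le T$,

$$
-\sum_{s\le t}\frac{v_s\cdot g_s}{G_s}\le10^3\ell+61\sum_{s\le t}\frac{\|g_s\|^2}{G_s^2}=O(\Lambda).
$$

Using this bound in place of Lemma 3 in Section 3.3 gives $\|w_t-w^\star\|\le R$ for all $t\le T+1$. Since $R\ge\eta\sqrt\ell$, the argument of Section 3.1 applies unchanged. ∎
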